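\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem,microtype}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\tikzset{
  dot/.style={circle,draw,inner sep=0pt,minimum size=2.4mm},
  dest/.style={circle,draw,double,inner sep=1.5pt,font=\small},
  one/.style={-{Stealth[length=1.8mm]},line width=.8pt,blue!60!black},
  two/.style={-{Stealth[length=1.8mm]},line width=.8pt,orange!80!black,dashed},
  aux/.style={-{Stealth[length=1.8mm]},line width=.8pt,black!60,densely dotted}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dist}{dist}
\setlist{topsep=4pt,itemsep=3pt,parsep=0pt,leftmargin=*}

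\title{With Temporary Next Hops, Polylogarithmically Many Rounds Suffice
for Loop-Free Updates of 3-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If routers may only replace their old next hop by their new one, a loop-free
update between two routing trees on $n$ routers can take $n-1$ asynchronous
rounds, however well connected the network is. We allow a router to use any
neighbor as a temporary next hop, over bidirectional links. Each router still
holds a single rule, packets carry no tags, and no partial completion of a
round may contain a loop. In this model we determine the worst-case number of
rounds for every network up to a polylogarithmic factor. It lies between
$\lambda-2$ and $O(\lambda\log^5 n)$, where $\lambda$ is the length of the
longest ring, a cyclic sequence of routers without shortcuts. Every
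3-connected network has $\lambda=3$, so $O(\log^5 n)$ rounds suffice there,
whatever its diameter. The schedules are computed in deterministic polynomial
time. Some 3-connected networks need $\log_2 n$ rounds, and some 2-connected
networks need $n-2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a controller that moves a network from one routing tree to another
with the same destination. It sends out next hops in rounds and cannot
influence the order in which the routers of a round apply them. \emph{Strong
loop freedom} demands that no such order creates a forwarding cycle anywhere.
How many rounds does a given network need in the worst case?

In the usual \emph{prescribed} model, each router switches once, directly from
its old next hop to its new one. The known answers for this model are negative.
Some updates take $\Omega(n)$ rounds, and deciding whether three rounds suffice
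is NP-complete~\cite{FLMS18,FW16,LMS15}. Foerster~\cite{Foerster26} recently
proved that for trees even two rounds are NP-complete to decide. Established
ways around the linear bound either tolerate loops away from the
ingress~\cite{FLMS18,LMS15} or use packet tags and duplicate
rules~\cite{Reitblatt12}.

The prescribed model ignores every link outside the two trees, and Foerster
lists the restriction to this model among the limitations of his theorem. We
remove it: a router may forward to any neighbor for a while
(Figure~\ref{fig:idea}). We keep strong loop freedom, one rule per router, and
untagged packets. Passing through a breadth-first tree now gives a schedule of
length at most twice the diameter. But the diameter can be linear in $n$, even
in cubic planar 3-connected networks.

We show that a different parameter governs the answer. A \emph{ring} of length
$k\ge3$ consists of routers $c_1,\dots,c_k$ that occur in this order on a cycle
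and have no shortcuts: every path between two of them that are not cyclically
consecutive passes through a third. Arbitrarily large subnetworks may lie
between consecutive routers of a ring. Let $\lambda(G)$ be the largest length
of a ring in $G$.

\begin{theorem}\label{thm:main}
Let $G$ be a connected undirected network with $n$ routers and at least one
cycle, let $d$ be any destination, and allow temporary next hops.
\begin{enumerate}[label=(\alph*)]
\item Every routing tree toward $d$ can be updated to every other one in
$O(\lambda(G)\log^5 n)$ strongly loop-free rounds. If $G$ is planar,
$O(\lambda(G)\log^3 n)$ rounds suffice. Such schedules can be computed in
deterministic polynomial time.
\item Some pair of routing trees toward $d$ needs at least $\lambda(G)-2$
rounds.
\end{enumerate}
\end{theorem}

In a ring of length at least four, $\{c_1,c_3\}$ separates $c_2$ from $c_4$.
Hence $\lambda(G)=3$ if $G$ is 3-connected, and \emph{every update in a
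3-connected network can be done in $O(\log^5 n)$ rounds}. Some of these
networks need $\log_2 n$ rounds (Proposition~\ref{prop:log}). The connectivity
threshold is exact, since a cycle has $\lambda=n$.

The difficulty is to reverse long paths. We prepare a path by installing two
opposite one-way lanes wherever the surrounding routers allow it. At the
remaining bottlenecks, the absence of long rings provides detours. A prepared
path can be reversed quickly. The preparation itself reverses paths, but in
regions of half the size, and the costs of the resulting $O(\log n)$ levels
add up instead of multiplying.

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:upper}
and~\ref{sec:lower} prove the upper and lower bounds.
Section~\ref{sec:related} discusses consequences and earlier work.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=.85cm,y=.9cm]
\foreach \s/\ttl in {0/Old tree,1/After round 1,2/New tree}{
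 \begin{scope}[shift={(5.7*\s,0)}]
  \node[font=\small\bfseries] at (2.9,1.7) {\ttl};
  \foreach \i in {1,...,4}{
    \node[dot] (a\s\i) at (\i,1) {};
    \node[dot] (b\s\i) at (\i,0) {};}
  \node[dest] (d\s) at (5.1,.5) {$d$};
  \foreach \i/\j in {1/2,2/3,3/4}{\draw[one] (b\s\i)--(b\s\j);}
  \draw[one] (b\s4)--(d\s);
 \end{scope}}
\foreach \i/\j in {1/2,2/3,3/4}{
  \draw[one] (a0\i)--(a0\j);
  \draw[aux] (a1\j)--(b1\j);
  \draw[two] (a2\j)--(a2\i);}
\draw[one] (a04)--(d0);
\draw[two] (a11)--(b11);
\draw[two] (a21)--(b21);
\end{tikzpicture}
\caption{With prescribed rules, the upper routers must switch one at a time.
The dotted temporary next hops reverse a row of any length in two rounds. In
general no such lower row is available at the start, since the old tree may be
a Hamiltonian path.}
\label{fig:idea}
\end{figure}

\section{Model and Basic Tools}\label{sec:model}

\paragraph{Routing trees and rounds.}
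The network is a simple connected graph $G=(V,E)$ with $n$ vertices, called
routers, and a destination $d\in V$. A \emph{routing tree} $f$ gives each
$v\ne d$ an arc to a neighbor $f(v)$ so that no directed cycle arises. The
\emph{route} of $v$ is the resulting path to $d$. Logarithms have base two.

In a round from $f$ to $g$, each router with $f(v)\ne g(v)$ atomically replaces
its arc, at a moment the controller does not know. The round is \emph{safe} if
all mixed states are acyclic. By the union
criterion~\cite[Lemma~2.1]{Foerster26}, this holds exactly when the arcs of $f$
and $g$ together form an acyclic digraph. Indeed, a simple cycle in the union
uses one arc per router and hence occurs in a mixed state. Two opposite arcs
count as a cycle. Let $\dist(f,g)$ be the least number of safe rounds leading
from $f$ to $g$ through arbitrary routing trees of $G$. A schedule can be run
backward, so $\dist$ is a metric.

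The next lemma is the familiar ordering along the new tree~\cite{FB07,MW13}.

\begin{lemma}[Short routes]\label{lem:short}
Suppose that in one of the trees $f,g$, every route contains at most $k$
routers at which $f$ and $g$ differ. Then $\dist(f,g)\le k$, by a schedule that
changes only the differing routers, once each.
\end{lemma}
\begin{proof}
By symmetry, let this tree be $g$. Update a differing router in round $j$ if
its $g$-route contains $j$ differing routers, itself included. A cycle in the
union of a round must use the $g$-arc of some differing router. All later
routers on that $g$-route have only their $g$-arcs by then, so the walk ends
at $d$, a contradiction.
\end{proof}

\paragraph{Reduction to blocks.}
Root each block of $G$ at its router closest to $d$. A routing tree of $G$ is
an independent choice of one routing tree in each block, and every cycle lies
in one block. The blocks can thus be updated in parallel. A ring of a block is
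a ring of $G$, and a block with one edge has only one routing tree. It
therefore suffices to prove Theorem~\ref{thm:main}(a) for 2-connected networks
with $n\ge3$. That proof uses rings only through the following lemma.

\begin{lemma}[Chains of separators]\label{lem:ring}
Let $G$ be 2-connected. Let $S\subseteq V$, and let $a,b\notin S$ be distinct
routers such that $S$ has no neighbor outside $S\cup\{a,b\}$. If
$H=G[S\cup\{a,b\}]$ contains an $a$--$b$ path, then at most $\lambda(G)-2$
routers of $S$ separate $a$ from $b$ in $H$.
\end{lemma}
\begin{proof}
Let $s_1,\dots,s_k$, with $k\ge1$, be the separating routers in their order
along that path. There is also an $a$--$b$ path in $G-s_1$. It avoids $S$,
since otherwise it would lie in $H$. The two paths form a cycle through
$a,s_1,\dots,s_k,b$. Consider a path between two of these routers that contains
no third. Either it joins $a$ and $b$, or it lies in $H$ and therefore cannot
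skip any $s_i$. So these $k+2$ routers form a ring.
\end{proof}

\section{Fast Updates in Networks Without Long Rings}\label{sec:upper}

Throughout this section, $G$ is 2-connected, $\lambda=\lambda(G)$, and $F$ is
the new routing tree, regarded as an undirected spanning tree.

\subsection{Proof Overview}

\paragraph{Updating a skeleton.}
We select some routers as \emph{terminals} and contract the parts of $F$
between them, the \emph{zones}. In the resulting \emph{skeleton}, a zone can
reverse its direction in a single round. For suitable terminals, a constant
number of skeleton rounds halves the number of edges of $F$ that are missing
from the current tree. It remains to simulate skeleton rounds in $G$.

\paragraph{Preparing the zones.}
We rewire each zone so that its direction is decided only at a sequence of
\emph{joints}. Every joint is close to one that has an \emph{escape}, a way out
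of the zone that needs few rule changes. Escapes may lead into other zones that
are being reversed. A coloring argument resolves these conflicts in
$O(\log^2 n)$ phases.

\paragraph{Adding up the levels.}
The rewiring takes a constant number of rounds in a finer skeleton, whose zones
have at most half the size. Once it is in place, reversing a zone changes only
terminals of the finer skeleton. It never reverses a finer zone, which is why
the costs of the levels do not multiply.

\subsection{Skeletons and Rewirings}

The \emph{closure} of a set $Y\subseteq V$ adds all routers that have degree at
least three in the smallest subtree of $F$ containing $Y$. It has at most
$2|Y|$ elements. A \emph{terminal set} is a set $X\ni d$ that equals its
closure. Its \emph{zones} are the components of $F-X$. Each zone is joined to
$X$ by one or two edges of $F$, its \emph{exits}.

The \emph{skeleton} $G_X$ has the terminals and the zones as nodes. Its edges
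are the exits and the edges of $G[X]$. A routing tree of $G$ is
\emph{$X$-plain} if
\begin{itemize}
\item in each zone, all routers follow $F$ to one exit and leave through it;
and
\item each terminal other than $d$ points along $F$ or to another terminal.
\end{itemize}
These trees correspond exactly to the routing trees of $G_X$. We write
$\dist_X$ for their distance in $G_X$. If $X\subseteq X'$ are terminal sets,
every $X$-plain tree is $X'$-plain. These definitions and the next lemma apply
to any graph with a spanning tree and a root.

\begin{lemma}\label{lem:shortX}
Let $f,g$ be $X$-plain. If in one of them every route contains at most $k$
terminals at which they differ, then $\dist_X(f,g)\le2k+1$.
\end{lemma}
\begin{proof}
Suppose a route of $f$ enters a zone from a terminal $a$, and $g$ uses a
different exit of this zone than $f$. That exit leads to $a$, so $f$ and $g$
also differ at $a$. A route in $G_X$ with at most $k$ differing terminals thus
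has at most $k+1$ differing zones. Apply Lemma~\ref{lem:short} to $G_X$.
\end{proof}

An \emph{$X$-rewiring} $\Phi$ specifies, for each zone $Z$ and each exit $e$ of
$Z$, a next-hop table on $Z$ in which every route stays in $Z$ until it leaves
through $e$. For an $X$-plain tree $f$, the routing tree $\Phi f$ keeps the arcs
of the terminals and uses in each zone the table for the exit taken by $f$.
The following proposition is the main step.

\begin{proposition}[Refinement]\label{prop:refine}
There are an absolute constant $C$ and a number $s=O(\lambda\log^3 n)$, with
$s=O(\lambda\log n)$ for planar $G$, such that the following holds. For every
terminal set $X$ there are a terminal set $X'\supseteq X$ and an $X$-rewiring
$\Psi$ with these properties.
\begin{enumerate}[label=(\alph*)]
\item Each zone of $X'$ is at most half as large as the zone of $X$ containing
it.
\item For every $X$-plain $f$, the tree $\Psi f$ is $X'$-plain and
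$\dist_{X'}(f,\Psi f)\le C$.
\item If $f,g$ are $X$-plain and $\dist_X(f,g)\le1$, then at most $s$ safe
rounds of $G$ lead from $\Psi f$ to $\Psi g$, and only routers of $X'$ change
in these rounds.
\end{enumerate}
All these objects and schedules can be computed in deterministic polynomial
time.
\end{proposition}

We first deduce the upper bound.
Sections~\ref{sec:lanes}--\ref{sec:flip} then prove the proposition.

\subsection{From Refinement to a Short Schedule}

\begin{lemma}[Simulation]\label{lem:sim}
If $f,g$ are $X$-plain, then
$\dist(f,g)=O\bigl(s\,(\dist_X(f,g)+\log n)\bigr)$.
\end{lemma}
\begin{proof}
Iterate Proposition~\ref{prop:refine} to obtain terminal sets
$X=X_0\subseteq\dots\subseteq X_h=V$, with $h\le\log n+1$, and rewirings
$\Psi_0,\dots,\Psi_{h-1}$. Let $\Phi_h$ be the identity, and put
$\Phi_i=\Phi_{i+1}\Psi_i$. Then $\Phi_i$ is an $X_i$-rewiring, because
$\Phi_{i+1}$ acts inside subsets of the $X_i$-zones and keeps their outgoing
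arcs. We claim that all $X_i$-plain trees $f',g'$ satisfy
\begin{equation}\label{eq:fast}
 \dist(\Phi_if',\Phi_ig')\le s\,\dist_{X_i}(f',g').
\end{equation}
This is clear for $i=h$. For $i<h$ we may assume $\dist_{X_i}(f',g')=1$. Take
the schedule from $\Psi_if'$ to $\Psi_ig'$ given by property~(c). Throughout
it, each $X_{i+1}$-zone has one unchanging table with a single exit. In all
states, replace this table by the table of $\Phi_{i+1}$ for the same exit. The
resulting schedule leads from $\Phi_if'$ to $\Phi_ig'$. A cycle in one of its
round unions cannot lie inside an $X_{i+1}$-zone. Replacing each of its visits
to such a zone by the original route from the same entry to the same exit would
give a closed walk in the original union. The schedule is therefore safe, which
proves~\eqref{eq:fast}.

The tree $f$ is $X_i$-plain for every $i$. By~\eqref{eq:fast} and
property~(b),
\[
 \dist(\Phi_{i+1}f,\Phi_if)=\dist(\Phi_{i+1}f,\Phi_{i+1}\Psi_if)\le Cs .
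\]
Summing over $i$ gives $\dist(f,\Phi_0f)\le Chs$, and likewise for $g$. One
more use of~\eqref{eq:fast}, with $i=0$, completes the proof.
\end{proof}

\begin{lemma}[Halving]\label{lem:half}
Suppose a routing tree $f$ misses $k\ge1$ edges of $F$, ignoring directions.
Then there are a terminal set $X$ and a routing tree $g$ that misses at most
$k/2$ edges of $F$ such that $f,g$ are $X$-plain and $\dist_X(f,g)\le80$.
\end{lemma}
\begin{proof}
Exactly $2k$ edges belong to just one of $f$ and $F$. Let $X$ be the closure of
the set consisting of their ends and $d$. Then $|X|\le10k$, and $f$ is
$X$-plain. Zones with one exit are leaves of $G_X$ that never change, so we
ignore them. Fewer than $|X|$ zones have two exits. Hence $F$ induces a spanning
tree of the remaining skeleton with fewer than $20k$ edges. Group these edges
by their depth modulo $40$ and delete a smallest group. This removes at most
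$k/2$ edges and leaves pieces of diameter less than $80$.

The \emph{rank} of a node is the length of its $f$-route in $G_X$. Choose a
\emph{leader} of minimum rank in each piece. In $g$, leaders keep their arcs,
and all other nodes point along their piece toward its leader. In round $j$,
update the nodes at distance $j$ from their leader within the piece. Every
$f$-arc decreases the rank. A walk in a round union that takes a newly
installed arc must continue to the leader. There it ends at $d$ or takes an
$f$-arc, so this whole segment also decreases the rank. All round unions are
thus acyclic. Finally, $g$ contains every edge of $F$ that was not deleted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Starting from the old tree, apply Lemma~\ref{lem:half} at most $\log n+1$
times. The last tree contains all edges of $F$ and is therefore the new tree.
Each application costs $O(s\log n)$ rounds by Lemma~\ref{lem:sim}, for a total
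of $O(s\log^2 n)$. The construction invokes Proposition~\ref{prop:refine} only
$O(\log^2 n)$ times, so it takes polynomial time.
\end{proof}

\subsection{Construction of Two Lanes}\label{sec:lanes}

We use the following construction twice, so we describe it in general. Let $K$
be a connected graph, possibly with parallel edges, and let $T$ be a spanning
tree. Let $P=p_1\cdots p_m$ be a path in $T$, the \emph{spine}, drawn from left
to right. Its \emph{joints} are $p_1$, $p_m$, and the vertices that separate
$p_1$ from $p_m$ in $K$.

\paragraph{Overlapping bridges.}
A \emph{twig} is a component of $T-V(P)$; it hangs from one spine vertex. A
\emph{bridge} is either an edge outside $P$ with both ends on $P$, or a
component of $K-V(P)$ together with its edges to $P$. Each such component is a
union of twigs. The \emph{span} $[a,b]$ of a bridge is given by its leftmost
and rightmost spine vertices $p_a,p_b$. The span \emph{covers} $i$ if $a<i<b$.
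An inner spine vertex $p_i$ is a joint exactly when no span covers $i$.

Let $p_\alpha,p_\beta$ be consecutive joints. We define a \emph{right lane}
from $p_\alpha$ to $p_\beta$ and a \emph{left lane} back. If $\beta=\alpha+1$,
the spine edge serves as both. Otherwise, choose an inclusion-minimal family of
bridges covering $\alpha+1,\dots,\beta-1$, and sort their spans
$[a_1,b_1],\dots,[a_t,b_t]$ from left to right. Then $a_1=\alpha$ and
$b_t=\beta$, both sequences increase strictly, and
\[
 a_{j+1}<b_j\quad(1\le j<t),\qquad b_j\le a_{j+2}\quad(1\le j<t-1).
\]
The first inequality holds because $b_j$ is covered, and the second because
span $j+1$ is needed. This is the classical \emph{vine} on a
path~\cite{BL81}.

\paragraph{Lanes.}
\emph{Chord} $j$ is a path from $p_{a_j}$ to $p_{b_j}$ through the $j$th
bridge. We choose it to visit as few twigs as possible and to meet each of them
in a single path of $T$, called a \emph{passage}. Put $b_0=\alpha$ and
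$a_{t+1}=\beta$. For $0\le j<t$, \emph{rail} $j$ is the part of the spine from
$p_{b_j}$ to $p_{a_{j+2}}$. For $1\le j<t$, \emph{rung} $j$ is the part from
$p_{a_{j+1}}$ to $p_{b_j}$. Rails and rungs alternate along the spine. The odd
chords and rails form the right lane, and the even ones form the left lane
(Figure~\ref{fig:lanes}). The two lanes share only their ends.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=1.2cm,y=1cm,font=\small]
\foreach \i in {0,...,5}{\node[dot] (v\i) at (2*\i,0) {};}
\node[left=4pt] at (v0) {$p_\alpha$};
\node[above=3pt] at (v1) {$p_{a_2}$};
\node[below=3pt] at (v2) {$p_{b_1}$};
\node[below=3pt] at (v3) {$p_{a_3}$};
\node[above=3pt] at (v4) {$p_{b_2}$};
\node[right=4pt] at (v5) {$p_\beta$};
\draw[one] (v0) to[bend left=50] node[above] {chord 1} (v2);
\draw[one] (v2) -- node[above] {rail 1} (v3);
\draw[one] (v3) to[bend left=50] node[above] {chord 3} (v5);
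\draw[two] (v5) -- node[below] {rail 2} (v4);
\draw[two] (v4) to[bend left=35] node[below] {chord 2} (v1);
\draw[two] (v1) -- node[below] {rail 0} (v0);
\draw[aux] (v1) -- node[above] {rung 1} (v2);
\draw[aux] (v3) -- node[above] {rung 2} (v4);
\end{tikzpicture}
\caption{The right lane (solid) and left lane (dashed) between two consecutive
joints, for $t=3$. Each arrow stands for a path. Once these arcs are installed,
only the joints decide the direction of travel.}
\label{fig:lanes}
\end{figure}

\paragraph{The two-lane state.}
The \emph{stem} of a passage is the path of $T$ from the spine to the nearest
vertex of the passage. The spine, passages, and stems form a subtree $W$ of
$T$. Let $M$ consist of the joints and the ends of all chords, passages, and
stems. Every vertex of $W$ outside $M$ has degree two in $W$.

Each vertex other than a joint receives a \emph{fixed arc}. Inner vertices of
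lanes follow their lane. Inner vertices of rungs point right, and inner
vertices of stems point toward their passage. Vertices outside $W$ follow $T$
toward the spine. Following fixed arcs always leads to a joint. The
\emph{two-lane state} with root $p_m$ consists of the fixed arcs and, at every
joint except $p_m$, the first arc of its right lane. With root $p_1$, the joints
use their left lanes instead.

Two facts follow from the construction.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} \emph{At most three edges at $p_m$ lie on the spine, a chord,
or a stem.} At most one chosen span ends at $m$. Its chord visits at most one
twig hanging from $p_m$, since it could be finished from the first such twig.
\item\label{L2} \emph{Each $u\in W$ is reached by a path in $W$ that starts at
a joint and contains no other joint. This path uses fixed arcs except at its
start and at no more than two further vertices, both in $M$.} Follow a lane,
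then turn into a rung if necessary, and then into a stem if necessary.
\end{enumerate}

Given a terminal set, call a pair of plain trees a \emph{short step} if, in one
of them, every route contains at most $14$ terminals at which they differ.

\begin{lemma}[Installing the lanes]\label{lem:install}
Let $Y\supseteq M$ be a terminal set for $(K,T)$. Suppose that each component
of $K$ minus the joints contains at most four vertices of
$(Y\cap W)\setminus M$. For either root $p_1$ or $p_m$, at most seven steps
through $Y$-plain trees lead from $T$, directed to the root, to the two-lane
state. The third step is a safe round that changes only terminals. All other
steps are short.
\end{lemma}
\begin{proof}
\emph{Steps 1 and 2: passages and stems.} Number the passages along each chord.
First install the fixed arcs on all odd-numbered passages. A route that meets
such a passage continues to the spine, directly or through one unchanged twig.
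In this state every route therefore visits at most two twigs. Next install the
fixed arcs on the remaining passages and on the inner vertices of stems. All
routes still reach the unchanged spine. A twig contains at most $3+4$ terminals
of $W$, so both steps are short.

\emph{Step 3: the lanes toward the root.} These lanes form a path $Q$ through
all joints. Let its spine vertices adopt the arcs of $Q$. Only ends of chords
change. Each new arc leads along a chord to a spine vertex closer to the root,
so this is a safe round.

\emph{Steps 4 and 5: the opposite lanes.} Consider the rails of the opposite
lanes, with any joints removed, and call them \emph{intervals}. They still
point toward the root. A route leaving an interval reaches $Q$, directly or
through a rung. A stem starting at an inner vertex of rail $j$ leads to chord
$j+1$, because no other chosen span contains that vertex. This chord lies
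on~$Q$.

In Step~4, every inner vertex of an interval that has a stem points into one of
its stems. Now every route meets at most one interval. Within it, the route
meets at most the two ends, one inner vertex with a stem, and four other
terminals. In Step~5, all vertices of the intervals adopt their fixed arcs. The
opposite lanes then lead to joints, so the result is a routing tree. Both steps
change only vertices of intervals, and the state between them shows that both
are short.

\emph{Steps 6 and 7: rungs.} If the root is $p_m$, the rungs already point
right. Otherwise, repeat Steps~4 and~5 with the interiors of the rungs as
intervals. A route that leaves such an interval, along the spine or through a
stem, reaches a lane and stays on lanes. The same argument applies.

It remains to check that all these states are $Y$-plain. Every edge outside $T$
that we use lies on a chord and has both ends in $M$. A zone of $Y$ disjoint
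from $W$ never changes. Any other zone meets $W$ in a subpath of the interior
of one passage, stem, rail, or rung. In every state the vertices of this
subpath point the same way along it, and the rest of the zone follows $T$
toward them.
\end{proof}

\subsection{Construction of Escapes}\label{sec:escapes}

Fix a terminal set $X$ of $G$. The rewiring $\Psi$ leaves zones with one exit
unchanged. Let $Z$ be a zone with two exits. Apply Section~\ref{sec:lanes} to
$K=G[Z]$ and $T=F[Z]$, with the spine joining the inner ends of the exits. From
now on, $W$, $M$, and the word \emph{joint} refer to this application. Let
$c_0,\dots,c_r$ be the joints from left to right.

Each component of $G[Z]-\{c_0,\dots,c_r\}$ is adjacent to one joint or to two
consecutive joints. \emph{Cell} $i$ consists of $c_i$ and the components whose
leftmost adjacent joint is $c_i$. A router of $Z$ is \emph{exposed} if it has a
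neighbor outside $Z$. In particular, $c_0$ and $c_r$ are exposed. For a
component $D$ of $G[Z]-W$, let $K_D$ be obtained from $G[D\cup W]$ by
contracting $W$ to one vertex $\omega$. The edges of $F$ give a spanning tree
$T_D$ of $K_D$.

\begin{lemma}[Exposed routers are near]\label{lem:near}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Among any $\lambda$ consecutive cells, one contains an exposed router.
\item If $D$ contains an exposed router, then it contains an exposed router $w$
such that fewer than $\lambda(\log n+1)$ routers separate $w$ from $\omega$
in~$K_D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose cells $i,\dots,j$ contain no exposed router, so that
$0<i\le j<r$. Let $S$ be their union without $c_i$. Its only outside neighbors
in $G$ are $c_i$ and $c_{j+1}$, and each of $c_{i+1},\dots,c_j$ separates these
two in $G[Z]$. Lemma~\ref{lem:ring} gives $j-i\le\lambda-2$.

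(ii) Form a tree on $D\cup\{\omega\}$ in which the parent of $v$ is the nearest
router separating $v$ from $\omega$ in $K_D$, or $\omega$ if there is none.
Call a vertex \emph{useful} if its subtree contains an exposed router of $D$.
Descend from $\omega$, always to a useful child with the smallest subtree,
until an exposed router of $D$ is reached. Let $x_1,\dots,x_k=w$ be the routers
visited. At most $\log n$ of $x_1,\dots,x_{k-1}$ have two or more useful
children, since the subtree at least halves at each of them.

Suppose each of $x_i,\dots,x_{j-1}$ has only one useful child. Let $S$ consist
of the proper descendants of $x_i$ outside the subtree of $x_j$. No router of
$S$ is exposed, so all its neighbors lie in $D\cup W$. For any $x\in D$, the
proper descendants of $x$ have no neighbors in $K_D$ other than $x$ and each
other. Applied to $x_i$ and $x_j$, this shows that $S$ has no neighbor in $G$
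outside $S\cup\{x_i,x_j\}$. A path from $x_j$ to $\omega$ runs through $S$ to
$x_i$, and each of $x_{i+1},\dots,x_{j-1}$ separates $x_j$ from $x_i$ in $K_D$.
Lemma~\ref{lem:ring} gives $j-i\le\lambda-1$. Consequently
$k-1\le\log n+(\lambda-1)(\log n+1)<\lambda(\log n+1)$.
\end{proof}

\paragraph{The rewiring.}
For each cell $i$ with $0<i<r$ that contains an exposed router, we construct a
path from a router $u\in W$ to the outside of $Z$. We also \emph{reserve} some
routers, which will become terminals.
\begin{itemize}
\item If the cell contains an exposed router $u\in W$, reserve $u$ and take an
edge from $u$ that leaves $Z$.
\item Otherwise, choose one component $D$ in the cell that contains an exposed
router, and choose $w$ by Lemma~\ref{lem:near}(ii). Apply
Section~\ref{sec:lanes} to $(K_D,T_D)$, with the spine from $p_1=w$ to
$p_m=\omega$. Write $W_D$ and $M_D$ for the resulting sets. Reserve
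$M_D\setminus\{\omega\}$ and the ends in $W$ of the at most three edges
from~\ref{L1}. The left lanes form a path from a reserved router $u\in W$ to
$w$. Extend it by an edge that leaves $Z$.
\end{itemize}
For either exit of $Z$, the table of $\Psi$ is the two-lane state of $G[Z]$
rooted at the inner end of that exit, together with the exit arc. On each
chosen component $D$, however, it uses the two-lane state of $K_D$ rooted at
$\omega$. The two tables for $Z$ differ only at the joints $c_0,\dots,c_r$.

\paragraph{Escapes and gates.}
Precede each path just constructed by the path to $u$ from~\ref{L2}. The result
is an \emph{escape}. It starts at $c_i$ or $c_{i+1}$ and ends outside $Z$. Its
inner routers lie in cell $i$ and are not joints. It can deviate from the
tables of $\Psi$ only at the three routers named in~\ref{L2}, at $u$, at $w$,
and at the routers separating $w$ from $\omega$. All of these are reserved or
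lie in $M$, and there are at most
\[
 \ell=\lceil\lambda(\log n+1)\rceil+5
\]
of them.

We give $c_0$ and $c_r$ their exits as escapes; if $r=0$, either exit will do.
Every other joint at which escapes start keeps one of them. Joints with an
escape are \emph{gates}. The escapes of different gates are disjoint inside
$Z$. By Lemma~\ref{lem:near}(i), at most $\lambda$ consecutive joints are not
gates.

\begin{proof}[Proof of Proposition~\ref{prop:refine}(a) and~(b)]
In every zone $Z$ choose a centroid of $F[Z]$, that is, a router whose removal
leaves components of size at most $|Z|/2$. Let $X'$ be the closure of the union
of $X$, all sets $M$, all reserved routers, and all centroids. This gives~(a).

For~(b), consider a zone $Z$ with two exits. A terminal of $X'$ in
$W\setminus M$ has degree two in $W$. It must therefore be the router of $W$
nearest in $F$ to a reserved router or to the centroid of $Z$. The routers
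reserved for one cell give at most three such points, each of which lies in
that cell or is a joint. The centroid gives one more. So $X'\cap Z$ satisfies
the hypothesis of Lemma~\ref{lem:install}. The same holds for
$(X'\cap D)\cup\{\omega\}$ in $K_D$, where only the centroid can cause a
terminal in $W_D\setminus M_D$.

First install the two-lane state of $G[Z]$. Then install those of all chosen
components $D$, performing corresponding steps simultaneously. In this second
stage the routers of $W$ do not change and do not point into any $D$. A route
in $Z$ thus visits at most one $D$, so short steps remain short and the safe
round remains safe. The states are $X'$-plain because the relevant edges at
$\omega$ end in terminals. By Lemma~\ref{lem:shortX}, applied to $G[Z]$, both
stages together take a constant number of skeleton rounds.

Run these schedules in all zones of $X$ at once. Each zone is left only through
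its exit in $f$, and the routers of $X$ do not change. A cycle not contained in
one zone would therefore project to a closed walk of $f$ in $G_X$. Hence the
combined rounds are safe in $G_{X'}$.
\end{proof}

\subsection{Reversing Many Zones at Once}\label{sec:flip}

We now prove Proposition~\ref{prop:refine}(c). Let $\dist_X(f,g)\le1$, and let
$\mathcal A$ be the set of zones whose exits differ in $f$ and $g$. The union of
$f$ and $g$ in $G_X$ is acyclic. It contains both arcs out of each zone in
$\mathcal A$, and therefore no arc into it.

Starting from $\Psi f$, update all routers of $X$ in one round. This is safe,
as a cycle would project to a closed walk in that union. Afterward no arc enters
a zone of $\mathcal A$ from outside, and only the joints of these zones remain
to be changed.

\paragraph{Modes.}
We describe each later state by giving every joint of these zones a mode. It is
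\emph{old} if it points as in $\Psi f$ and \emph{new} if it points as in
$\Psi g$. A gate may instead be \emph{open}, which means that all arcs of its
escape are installed. All other routers point as in $\Psi g$. Inside a zone, a
route runs to a joint and then from joint to joint as their modes dictate,
until it takes an exit or meets an open escape. It follows such an escape out
of the zone.

\paragraph{Anchors and stretches.}
If the escape of a gate ends in a zone of $\mathcal A$, call that zone its
\emph{target}. We partition $\mathcal A$ into classes. A gate is an
\emph{anchor} unless it has a target in the class of its own zone. The first and
last joints of a zone are always anchors, as their escapes end in $X$. A
\emph{stretch} is a maximal sequence of consecutive joints that are not
anchors. Its targets are those of its gates. A set
$\mathcal S\subseteq\mathcal A$ \emph{serves} a stretch if it contains the zone
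of the stretch but none of its targets.

\begin{lemma}\label{lem:color}
In polynomial time one can find a partition into two classes and sets
$\mathcal S_1,\dots,\mathcal S_p$, with $p=O(\log^2 n)$, such that every stretch
is served by one of these sets. For planar $G$, six classes and $p=1$ suffice.
\end{lemma}
\begin{proof}
Put $q=\lceil2\log n\rceil+1$, and assign the zones to the two classes
independently and uniformly. There are at most $n^2$ sequences of consecutive
joints. A zone is never a target of its own gates. So if a sequence has at
least $q$ distinct targets, it contains no anchor with probability at most
$2^{-q}$. The expected number of such sequences is below one. Fix a partition
with none, so that every stretch has fewer than $q$ targets.

Now put each zone into $\mathcal S$ independently with probability $1/q$. A
given stretch is served with probability at least
$q^{-1}(1-1/q)^{q-1}\ge1/(eq)$. Some set thus serves at least this fraction of
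the stretches not yet served. There are at most $n$ stretches, so $O(q\log n)$
sets serve them all. The method of conditional expectations~\cite{AS} makes both
choices deterministic.

If $G$ is planar, it remains planar when the zones are contracted. Take the
classes of a proper six-coloring of the contracted graph, which can be found
greedily. Every gate is then an anchor, and $\mathcal S_1=\mathcal A$ serves all
stretches.
\end{proof}

\paragraph{The schedule.}
Process the classes one after another. While a class is processed, the zones of
the other classes are entirely old or entirely new. Hence no route enters a zone
of the current class from outside that class. We proceed as follows.
\begin{enumerate}
\item \textbf{Open all anchors of the class.} In the resulting state, every
route starting in the class leaves it along one escape and does not return. It
contains at most $\ell$ changed routers. By Lemma~\ref{lem:short}, $\ell$ rounds
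suffice.

\item \textbf{Reverse the stretches in $p$ phases.} Between phases, exactly the
anchors are open, and every stretch is entirely old or entirely new. Phase $j$
treats the stretches of the class that are first served by $\mathcal S_j$. It
passes through the state in which their gates are open and their other joints
are new.

Consider a route of this intermediate state from its first changed router
onward. It passes at most $\lambda$ joints that are not gates and then follows
one open escape. If the escape belongs to an anchor, the route leaves the
class. Otherwise it enters a zone outside $\mathcal S_j$. Nothing changes there
in this phase and only anchors are open, so the route leaves the class from
that zone. Routes that meet no changed router behave as before the phase.

The intermediate state is therefore a routing tree. Each of its routes contains
at most $\lambda+\ell$ routers that change during the phase.
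Lemma~\ref{lem:short} connects it to the preceding state, and also to the state
in which the treated stretches are entirely new. The phase takes at most
$2(\lambda+\ell)$ rounds.

\item \textbf{Set all anchors to new.} Before this step, each route contains at
most $\ell$ of the routers to be changed. Again $\ell$ rounds suffice.
\end{enumerate}
After the last class, the state is $\Psi g$. We have used
$O(p(\lambda+\ell))$ rounds. This is $O(\lambda\log^3 n)$ in general and
$O(\lambda\log n)$ for planar $G$. We changed only routers of $X$, joints, and
routers at which an escape deviates from $\Psi$. All of these lie in $X'$. Every
construction above takes polynomial time, so Proposition~\ref{prop:refine} is
proved.\qed

\section{Lower Bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $c_1,\dots,c_k$ be a ring. If $k=3$, any two distinct routing trees will do.
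Let $k\ge4$. Each component of $G-\{c_1,\dots,c_k\}$ is adjacent to one ring
router or to two consecutive ones. Number the ring so that either $d=c_1$, or
the component of $d$ has all its ring neighbors in $\{c_k,c_1\}$.

For $1<i<k$, the next ring router on the route of $c_i$ is $c_{i-1}$ or
$c_{i+1}$. Say that $c_i$ points left or right accordingly. If $c_i$ points
right in one tree and $c_{i+1}$ points left in another, then their union
contains a closed walk. This has two consequences. In any single tree, the
routers pointing left form an initial segment of $c_2,\dots,c_{k-1}$. Moreover,
a safe round changes the length of this segment by at most one.

Take a cycle through the ring and a shortest path from $d$ to this cycle. The
path ends at a router $z$ on the part of the cycle from $c_k$ to $c_1$. Route
all routers of the cycle around it to $z$, in either of the two directions, and
then along the path to $d$. Extend both choices to routing trees. Their initial
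segments have lengths $0$ and $k-2$.
\end{proof}

Some dependence on $n$ is necessary in the upper bound.

\begin{proposition}\label{prop:log}
For every power of two $n\ge4$, some cubic planar 3-connected network on $n$
routers has two routing trees at distance at least $\log n$.
\end{proposition}
\begin{proof}
Take a complete binary tree with $n-1$ routers. Join its root to $d$, and add a
cycle through $d$ and the leaves in left-to-right order. This is a cubic Halin
graph, so it is planar and 3-connected~\cite{Halin71}. In the old tree, the root
points to $d$ and all other routers point to their parents. As the new tree,
take any routing tree in which the root does not point to $d$.

The first change of a non-leaf router makes it point to a child. That child must
have changed in an earlier round, or the union would contain two opposite arcs.
By induction, a router at height $j$ cannot change before round $j+1$. The root
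has height $\log n-1$.
\end{proof}

\section{Consequences and Related Models}\label{sec:related}

\paragraph{Which networks can be updated quickly.}
Since $\lambda-2\ge\lambda/3$, the bounds in Theorem~\ref{thm:main} differ by a
factor $O(\log^5 n)$ for every network and destination. This gives a
characterization.

\begin{corollary}
With temporary next hops, a class of connected undirected networks, each
containing a cycle, admits strongly loop-free updates between all pairs of
routing trees in polylogarithmically many rounds if and only if its rings have
polylogarithmic length.
\end{corollary}

No fixed edge connectivity suffices: cliques of a fixed size, glued cyclically
at single routers, have a ring of linear length. If routers hold a separate rule
for each destination, the schedules for different destinations do not interact.
All routing trees can then be updated together within the same bound.

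\paragraph{Two rounds remain hard.}
Temporary next hops do not make exact optimization easy in general networks. Let
$G$ consist of the links of the old and new trees only. The middle tree of a
two-round schedule cannot reverse an arc of either tree, so it uses only old and
new arcs. Such a schedule is a prescribed one. Deciding whether a prescribed
two-round schedule exists is NP-complete~\cite[Theorem~1.1]{Foerster26}, and
hence so is deciding whether $\dist(f,g)\le2$. In 3-connected networks,
Theorem~\ref{thm:main} approximates $\dist(f,g)$ within a factor $O(\log^5 n)$.

\paragraph{Related update models.}
Table~\ref{tab:models} compares worst-case guarantees; the survey~\cite{FSV19}
covers further models. The linear bound for prescribed rules comes from
reversing a path, so additional links do not affect it. Ludwig, Marcinkowski,
and Schmid~\cite{LMS15} reach $O(\log n)$ rounds for a single path by allowing
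loops that its source cannot reach. Their algorithm repeatedly shrinks the
remaining instance by a constant factor, as Lemma~\ref{lem:half} does here.

\begin{table}[htbp]
\centering\small
\caption{Worst-case update time and the assumptions behind it.}
\label{tab:models}
\begin{tabularx}{\linewidth}{@{}lXl@{}}
\toprule
Setting & Assumption & Time\\
\midrule
Prescribed, strong~\cite{FLMS18,LMS15} & One replacement per router &
$\Theta(n)$ rounds\\
Prescribed, relaxed~\cite{FLMS18,LMS15} & One path; unreachable loops allowed &
$O(\log n)$ rounds\\
Versioned~\cite{Reitblatt12} & Packet tags and duplicate rules & Two phases\\
Temporary next hops, strong & Undirected network &
$O(\lambda\log^5 n)$ rounds\\
 & Undirected, 3-connected & $O(\log^5 n)$ rounds\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Intermediate configurations.}
Passing through configurations other than the old and the new one is an
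established idea. For example, Fran\c{c}ois, Shand, and
Bonaventure~\cite{FSB07} avoid loops by a sequence of intermediate link weights.
The diameter bound from the introduction follows by applying the
ordering of~\cite{FB07,MW13} twice, with a breadth-first tree in the middle. We
are not aware of an earlier sublinear bound for strong loop freedom in all
3-connected networks without tags or duplicate rules.

\paragraph{Spanning tree reconfiguration.}
Ito et al.~\cite{Ito23} find shortest sequences between spanning arborescences
when one arc is exchanged at a time. Yamauchi, Kamiyama, and
Otachi~\cite{YKO21} give a distributed algorithm with local exchanges and $O(n)$
rounds. Gupta, Kumar, and Pai~\cite{GKP22} exchange many edges in one step, but
require a tree only after the whole step. Our rounds must also be safe when only
partly completed. Among our tools, the hierarchy of terminal sets resembles
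parallel tree contraction~\cite{MR89}, and the sets in Lemma~\ref{lem:color}
follow the standard random construction of cover-free families~\cite{EFF85}.

\paragraph{Limitations.}
The upper bound needs bidirectional links and a controller that knows the
topology. Intermediate routes may be long, and link capacities are not modeled.
The result is asymptotic: with the present exponent and constants, it improves
on $n$ only for very large networks. The ring length describes the worst pair of
trees in a network, and a particular pair may be much easier. For 3-connected
networks, the gap between $\log n$ and $O(\log^5 n)$ rounds remains open.

\paragraph{AI assistance.}
This paper was written by an AI system. Its proofs have not been checked in a
proof assistant.

\end{document}
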